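# Accuracy of the additive noise model for place cell data

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense array of place cells with Gaussian tuning curves supplies noisy samples of a trajectory at Poisson times. Twum-Danso and Brockett proposed replacing it by a white noise measurement whose signal to noise ratio comes from an averaged variance equation. We study the worst case of this replacement for stable Gauss–Markov motion with $n$ state variables, in steady state. For the variables to which the cells respond, it overstates the least mean square error by a factor of at most $2(n+1)^{2n+1}$. The factor can exceed $(2n/3\pi)^{2n}$ however long the time constants of the motion are. If the eigenvalues of the motion are sufficiently small relative to the spike rate, a different, explicit signal to noise ratio reduces the factor to $e^{O(n)}$. For the full state, the original model is accurate within $(2n)^{O(n)}$ if the measurement space is one dimensional and no eigenvalue exceeds the spike rate in modulus. Neither condition can be dropped, even for $n=3$. With a two dimensional measurement space, no choice of white noise intensity guarantees a bounded factor.

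*Keywords:* Place cells; Poisson sampling; Riccati equation; Signal to noise ratio; Constant gain decoding

## 1. Introduction

This paper asks how far a population of place cells can be described by a signal to noise ratio. Such a description is attractive because it turns questions about spike trains into questions about the Kalman–Bucy filter. We bound the error it introduces, show that the bound has the right order of growth, and identify circumstances in which no such description is accurate.

When Gaussian tuning curves cover the measurement space densely and uniformly, the conditional density of a Gauss–Markov state remains Gaussian. This was shown for space-time point processes by Rhodes and Snyder (1977) and for place cells by Twum-Danso and Brockett (2001). Harel, Meir and Opper (2018) review later developments. The conditional variance depends on the spike times. In their Section 6, Twum-Danso and Brockett replace the spike train in the variance equation by its mean rate and construct a white noise problem having the resulting variance. They expect good agreement if the uncertainty is small compared with the tuning width, or if spikes are frequent compared with the time constants of the motion.

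Susemihl, Meir and Opper (2011, 2013) study the same equation as a mean field approximation. In networked estimation it is known to bound the mean error from above and to describe the best decoder with a constant gain (Sinopoli et al., 2004; Schenato, 2008; see Tanwani & Yufereva, 2020, for Poisson sampling). For unstable systems in discrete time, the bound can be infinite while the true error is finite (Mo & Sinopoli, 2012). This threshold effect is absent for stable motion. For that case we know of no earlier bound on the ratio of the two errors in terms of dimension alone, and no example excluding one.

We add three things to this picture, all for stable motion in the dense limit.

1. For the measured variables, the worst ratio in dimension $n$ is $n^{2n}e^{O(n)}$. To come within a factor two of the optimal decoder, a constant gain decoder needs, in the worst case, of order $n$ times as many spikes.
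2. For sufficiently slow motion, an explicit change of the signal to noise ratio removes the factor $n^{2n}$.
3. For the full state, a bound depending only on $n$ holds for slow motion with a scalar measurement. It fails in dimension three if either restriction is removed.

We first express both estimation problems as control problems. Sections 3 and 4 concern the measured variables, and Sections 5 and 6 the full state. An inequality used in two of the proofs is placed in Appendix A.

## 2. Two models for measurement

Let $x$ be the stationary solution of
$$\dot x=Ax+B\dot w,\qquad x\in\mathbb R^n,$$
where $w$ is a standard Wiener process. Throughout, the eigenvalues of $A$ have negative real parts. The cells have unit width in the variable $Cx\in\mathbb R^m$, so a large $C$ means narrow tuning.

We work in the dense limit. The pooled spikes then form a Poisson counter $N$ of rate $\lambda$, independent of $x$. The center of the cell that fires is $Cx$ plus an independent standard Gaussian vector. The conditional variance satisfies
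$$\dot\Sigma=A\Sigma+\Sigma A^T+BB^T-H(\Sigma)\frac{dN}{dt},\qquad H(S)=SC^T(I+CSC^T)^{-1}CS. \tag{1}$$
We write $\bar\Sigma=\mathrm E\Sigma$ for the mean error variance given the whole past.

If instead $Cx$ is observed in white noise of positive definite intensity $V$, the error variance $P(V)$ is the unique nonnegative definite solution of
$$AP+PA^T+BB^T=PC^TV^{-1}CP. \tag{2}$$
The averaged equation is $A\Sigma_0+\Sigma_0A^T+BB^T=\lambda H(\Sigma_0)$. Equivalently,
$$\Sigma_0=P(V_0),\qquad V_0=(I+C\Sigma_0C^T)/\lambda. \tag{3}$$
This is the additive noise model of Twum-Danso and Brockett. We write $\Sigma_0(\lambda)$ and $\bar\Sigma(\lambda)$ when the rate matters.

Let $D(S)$ be the largest eigenvalue of $CSC^T$, the mean square error in the worst direction of the measurement space. Put
$$W=\int_0^\infty e^{-\lambda t}e^{At}BB^Te^{A^Tt}\,dt,\qquad \Gamma=CWC^T .$$
In the lemmas and proofs, time is scaled so that $\lambda=1$. The letter $K$ denotes a positive absolute constant, which may change between occurrences. We write $\|\cdot\|$ for the $L^2$ norm in time.

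We use Kalman's duality between estimation and control. Let $0<t_1<t_2<\cdots$ be the ages of the past spikes. Start a vector $\zeta$ at $z$, let $\dot\zeta=A^T\zeta$, and add $C^Tu_i$ to $\zeta$ at time $t_i$. Computing the error of a linear estimate of $z^Tx(0)$ with weights $-u_i$ gives
$$z^T\Sigma z=\inf_u\Big\{\|B^T\zeta\|^2+\sum|u_i|^2\Big\}, \tag{4}$$
the infimum being over finite sequences. Call $u$ *admissible* if it is a measurable function of the spike times and vanishes beyond some fixed time. By dominated convergence, $z^T\bar\Sigma z$ is the infimum of the expected cost over admissible inputs. Similarly,
$$z^TP(V)z=\inf_v\Big\{\|B^T\zeta\|^2+\int_0^\infty v^TVv\,dt\Big\},\qquad \dot\zeta=A^T\zeta+C^Tv,\quad \zeta(0)=z. \tag{5}$$

The following comparisons are standard in substance.

**Lemma 1.** The function $P$ is increasing, and $P(\kappa V)\le\kappa P(V)$ for $\kappa\ge1$. Eq. (3) has a unique solution, and
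$$W\le\bar\Sigma,\qquad P(I)\le\bar\Sigma\le P(I+C\bar\Sigma C^T)\le\Sigma_0 .$$

**Proof.** The first assertions follow from (5). The expected cost incurred before $t_1$ in (4) is $z^TWz$, so $W\le\bar\Sigma$.

For an admissible input of finite expected cost and a test function $f$,
$$\Big|\mathrm E\sum u_i^Tf(t_i)\Big|^2\le\|f\|^2\,\mathrm E\sum|u_i|^2 .$$
The mean of the impulse train therefore has a density $v$ with $\|v\|^2\le\mathrm E\sum|u_i|^2$. Using $v$ in (5) and applying Jensen's inequality gives $P(I)\le\bar\Sigma$.

The matrix $H(S)$ is the maximum over $L$ of $LCS+SC^TL^T-L(I+CSC^T)L^T$, so $H$ is convex. Expectations in (1) now give
$$A\bar\Sigma+\bar\Sigma A^T+BB^T\ge H(\bar\Sigma).$$
By the comparison theorem for Riccati equations, $\bar\Sigma\le P(I+C\bar\Sigma C^T)$. The iterates of $S\mapsto P(I+CSC^T)$ starting from $\bar\Sigma$ thus increase. They are bounded by the variance of $x$, and their limit solves (3).

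Finally, let $V_0,V_0'$ come from two solutions, and let $\kappa$ be least with $V_0\le\kappa V_0'$. If $\kappa>1$, then (3) gives $V_0\le\kappa V_0'-(\kappa-1)I$, a contradiction. Uniqueness follows by symmetry. ∎

**Remark 1.** The lemma gives $\Sigma_0\le(1+D(\Sigma_0))\bar\Sigma$. This confirms the approximation when the error is small compared with the tuning width. We shall see that frequent spikes alone do not suffice.

## 3. Measured variables I: the size of the discrepancy

**Theorem 1.** For every stable $A$ of size $n$, and all $B$, $C$ and $\lambda$,
$$D(\bar\Sigma)\le D(\Sigma_0)\le 2(n+1)^{2n+1}D(\bar\Sigma).$$
Moreover,
$$D\big(\Sigma_0((2n+1)\lambda)\big)\le2D\big(\bar\Sigma(\lambda)\big).$$

The proof uses an input that moves every pole the same distance to the left. Measuring the price of random sampling by the $L^2$ norm of a closed loop response is an idea familiar from Elia (2005).

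Let $\chi$ be the characteristic polynomial of $A$. Put $g(t)=B^Te^{A^Tt}C^T$ and let $G$ be its Laplace transform. For a unit vector $b\in\mathbb R^m$, write $Gb=p/\chi$, where $p$ is a vector polynomial of degree less than $n$.

**Lemma 2.** For $0\le\sigma\le1/2$ and $0<\varepsilon\le1$,
$$\frac1{2\pi}\int\frac{|p(\sigma+i\omega)|^2}{|\chi(\varepsilon+i\omega)|^2}\,d\omega\le\varepsilon^{-2n}\,b^T\Gamma b. \tag{6}$$
Consequently, for every $V$,
$$CP(V)C^T\le\varepsilon^{-2n}\Gamma+n\varepsilon V. \tag{7}$$

**Proof.** The poles of $p(s)/\chi(1-s)$ lie in $\operatorname{Re}s>1$. To their left it is the transform of a function supported on $t<0$. Its $L^2$ norm on the line $\operatorname{Re}s=\sigma$ therefore increases with $\sigma\le1/2$. On $\operatorname{Re}s=1/2$ we have $|\chi(1-s)|=|\chi(s)|$, so by Parseval's formula the squared norm there is $b^T\Gamma b$. For each eigenvalue $a$,
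$$|1-\sigma+i\omega-a|\le\varepsilon^{-1}|\varepsilon+i\omega-a|.$$
Multiplying these inequalities proves (6).

Let $\psi(s)=\chi(s)/\chi(s+\varepsilon)$, and let $\phi(t)$ have transform $1-\psi$. Then $\phi(0+)=n\varepsilon$. Since $|\psi(i\omega)|\le1$,
$$\|\phi\|^2=\frac1{2\pi}\int|1-\psi(i\omega)|^2d\omega\le\frac1\pi\int\operatorname{Re}(1-\psi(i\omega))\,d\omega=n\varepsilon .$$
In (5) take $z=C^Tb$ and $v=-\phi b$. The output $B^T\zeta$ has transform $\psi Gb=p(s)/\chi(s+\varepsilon)$. Thus (6) with $\sigma=0$ gives (7). ∎

**Proof of Theorem 1.** Write $d=D(\bar\Sigma)$ and $d_0=D(\Sigma_0)$. Lemma 1 gives $d\le d_0$ and $\Gamma\le dI$. Taking $V=V_0$ and $\varepsilon=1/(n+1)$ in (7) yields
$$C\Sigma_0C^T\le nI+(n+1)^{2n+1}\Gamma. \tag{8}$$
This proves the first assertion if $d_0\ge2n$. Otherwise Remark 1 gives $d_0\le(2n+1)d$.

Now let $d_0$ and $V_0$ refer to the rate $2n+1$. If $d_0\le2n$, then $V_0\le I$, and $d_0\le d$ by Lemma 1. If $d_0>2n$, then $V_0\le(d_0/2n)I$, and (7) with $\varepsilon=1$ gives $d_0\le d+d_0/2$. ∎

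Both bounds have the right order of growth. To see this, consider the Matérn process
$$(d/dt+\delta)^n\xi=\dot w,\qquad Cx=c\,\xi, \tag{9}$$
whose state consists of the position $\xi$ and its first $n-1$ derivatives. Every time constant is $1/\delta$.

**Theorem 2.** In (9), let $c\to\infty$ and then $\delta\to0$. For every $\mu>0$,
$$c^{-2}D(\Sigma_0(\mu))\to\frac{\mu^{1-2n}}{\sin^{2n}(\pi/2n)},$$
whereas
$$\limsup c^{-2}D(\bar\Sigma(1))\le\frac{n\,(3n-2)!}{3^{n-1}(n-1)!\,(n!)^2}\le\frac{9^n}{2}. \tag{10}$$
In particular, $D(\Sigma_0)/D(\bar\Sigma)$ can exceed $(2n/3\pi)^{2n}$. For $n\ge5$, the rate multiplier $2n+1$ in Theorem 1 cannot be replaced by a number below $2n/3\pi$.

**Proof.** For a scalar stationary signal with rational spectral density $S$, observed in white noise of intensity $V$, the causal error is
$$\frac V{2\pi}\int\log\big(1+S(\omega)/V\big)\,d\omega$$
(Yovits & Jackson, 1955). With $r=c^{-2}D(\Sigma_0(\mu))$, Eq. (3) becomes
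$$\frac{\mu r}{r+c^{-2}}=\frac1{2\pi}\int\log\Big(1+\frac{\mu}{(r+c^{-2})(\omega^2+\delta^2)^n}\Big)d\omega .$$
The inequality $\Sigma_0\ge W$, at rate $\mu$, keeps $r$ away from zero. Hence the left side tends to $\mu$. The first assertion follows from monotonicity in $r$ and the identity
$$\frac1{2\pi}\int\log(1+a\omega^{-2n})\,d\omega=\frac{a^{1/2n}}{\sin(\pi/2n)} .$$

For (10), the conditional variance of $\xi(0)$ is bounded by its prior variance. Dominated convergence as $c\to\infty$ therefore allows us to use noiseless samples. Extrapolate $e^{\delta t}\xi(t)$ to $t=0$ by the polynomial through its last $n$ samples. Its $n$-th derivative is $e^{\delta t}\dot w$. The Peano formula for divided differences expresses the error as
$$\frac{t_1\cdots t_n}{n!}\int_{-t_n}^0M(t)e^{\delta t}\,dw(t).$$
Here $M$ is the B-spline with knots $-t_n,\dots,-t_1,0$ and integral one. It satisfies $0\le M\le n/t_n$ (de Boor, 1978). The error variance is thus at most $n(t_1\cdots t_n)^2/((n!)^2t_n)$.

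The ordered ages have joint density $e^{-t_n}$, so the mean of this bound is
$$\frac n{(n!)^2}\int_0^\infty t\,e^{-t}\frac{(t^3/3)^{n-1}}{(n-1)!}\,dt .$$
This is the middle term of (10). The last inequality follows from $(3n)!\le27^n(n!)^3$. The remaining assertions use $\sin(\pi/2n)\le\pi/2n$. ∎

**Remark 2.** The effect is visible in small models. For position and velocity ($n=2$), the extrapolation variance tends to $t_1^2t_2/3$, with mean $8/3$, while the additive noise model predicts $4$. For $n=3,4,5$, the theorem gives ratios above $2.7$, $13$ and $113$. We have not determined the base of the exponential in the worst ratio $n^{2n}e^{O(n)}$.

## 4. Measured variables II: a better signal to noise ratio

Eq. (3) treats the decoder's entire error as fresh measurement noise, and this noise in turn increases the error. A better rule counts only $\Gamma$, the uncertainty generated since the last spike. Define
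$$\Sigma_*=P\big((I+\Gamma)/\lambda\big).$$
This noise intensity is found from a linear Lyapunov equation.

**Theorem 3.** There are absolute constants $\rho_0>0$ and $K$ with the following property. If $A$ is stable and its eigenvalues have modulus at most $\rho_0\lambda$, then
$$K^{-n}D(\bar\Sigma)\le D(\Sigma_*)\le(2n+1)D(\bar\Sigma).$$

**Proof.** If $D(W)\le1$, Lemma 1 gives $\Sigma_*\le2P(I)\le2\bar\Sigma$. Otherwise (7) with $\varepsilon=1$ gives $D(\Sigma_*)\le(2n+1)D(W)$. This proves the right inequality.

For the left one it is enough to prove
$$C\bar\Sigma C^T\le K^n(I+\Gamma), \tag{11}$$
since Lemma 1 then gives $\bar\Sigma\le K^n\Sigma_*$.

Let $L\ge2$ and the integer $K_0\ge25$ be constants to be chosen, and set $\rho_0=1/(50L)$. Let $q$ be the first integer $q\ge K_0n$ such that at least $q$ of the intervals
$$[2jL,(2j+1)L],\qquad 0\le j<2q,$$
contain a spike. A union bound gives
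$$\Pr(q>k)\le4^ke^{-Lk},\qquad k\ge K_0n. \tag{12}$$
Put $T=4qL$ and select one spike from each of $q$ occupied intervals. These spikes are at least $L$ apart. On $[0,T]$, the absolute values of their Lagrange polynomials therefore sum to at most
$$\frac{(2T/L)^{q-1}}{(q-1)!}\le22^q .$$

Let $f$ be a real solution of $\chi(-d/dt)f=0$. The function $F(t)=f(50Lt)$ has its exponents in the unit disc. It is considered on an interval of length $2q/25\ge2n$, so each point has a subinterval of length $n$ on one side. Appendix A gives
$$\sup|F^{(q)}|\le2^{q+1}K^n\sup|F|.$$
The remainder in interpolating $f$ at the selected spikes is consequently at most
$$\frac{(2q/25)^q}{q!}\,2^{q+1}K^n\sup|f|\le2K^n(4e/25)^q\sup|f| .$$
Choose $K_0$ so that this is at most $\frac12\sup|f|$. Then $|f(0)|\le2\cdot22^q\max|f(t_i)|$, with the maximum taken over the selected spikes.

By the Hahn–Banach theorem there are weights $\beta_i$ with $\sum|\beta_i|\le2\cdot22^q$ such that $f(0)=\sum\beta_if(t_i)$ for all these $f$. In particular, $\sum\beta_ie^{-A^Tt_i}=I$.

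For a unit vector $b$, use $z=C^Tb$ and $u_i=-\beta_ib$ in (4). Then $\zeta$ vanishes after $T$. By (6) with $\sigma=\varepsilon=1/L$,
$$\int_0^T|g(t)b|^2dt\le e^{8q}L^{2n}\,b^T\Gamma b .$$
The cost is thus at most $K_1^qL^{2n}(1+b^T\Gamma b)$, where $K_1$ is absolute and independent of $L$. Choose $L$ so that $4K_1e^{-L}\le1/2$. Then (12) gives $\mathrm EK_1^q\le K^n$, which proves (11). ∎

## 5. The full state I: place cells on a line

A Markov model also allows one to estimate variables that the cells do not measure, such as velocity from position. The next result covers every linear function of the state.

**Theorem 4.** Suppose that $m=1$, that $A$ is stable, and that its eigenvalues have modulus at most $\lambda$. Then, for an absolute constant $K$,
$$\bar\Sigma\le\Sigma_0\le(2n)^{Kn}\,\bar\Sigma .$$

**Remark 3.** By Theorem 2, the logarithm of the best factor here has order $n\log n$.**Proof.** Write $X\lesssim Y$ for $X\le(2n)^{Kn}Y$. By (8), $V_0\lesssim1+\Gamma$, so it suffices to prove $P(1+\Gamma)\lesssim\bar\Sigma$. We convert an impulsive input into a continuous one, making the two trajectories agree at the starts of selected gaps between spikes.

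We first need two facts about $G=p/\chi$. Let $\gamma=\max_{|s|=2}|G(s)|$. Then $|p(s)|\le3^n\gamma\max(1,|s|/2)^{n-1}$. On the line $\operatorname{Re}s=1/2$ we also have $|\chi(s)|\ge\max(1/2,|s|-1)^n$. Parseval's formula gives
$$\Gamma\lesssim\gamma^2. \tag{13}$$

Next, there is a radius $\rho\in[2,3]$ such that
$$\gamma\lesssim\min_{|s|=\rho}|G(s)|. \tag{14}$$
We may assume $\gamma>0$. Let $s_0$ attain the maximum defining $\gamma$, and project $p$ onto the direction of $p(s_0)$. Choose $\rho$ at distance at least $1/2n$ from the moduli of the zeros of this scalar polynomial. Each zero $a$ satisfies $|s_0-a|\le(1+10n)|s-a|$ on $|s|=\rho$. Since $|\chi(s_0)|\ge1$ and $|\chi(s)|\le4^n$, this proves (14).

Fix $z$ and an admissible input with finite expected cost $J$. Take $\zeta$ right continuous and write $y=B^T\zeta$. Put $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the left end of a longest spike free subinterval of $[2j,2j+1]$. Then $1\le\tau_{j+1}-\tau_j\le3$.

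Let $I_j=[2j,2j+3]$, and let $\nu_j$ be the number of spikes in $I_j$. Define
$$J_j=\int_{I_j}|y|^2dt+\sum_{t_i\in I_j}u_i^2+\mathbf 1_{j=0}\,z^TWz,\qquad b_j=(1+\nu_j)^{n+1}\sqrt{J_j}.$$
We have $\sum\mathrm EJ_j\le3J$. Each $\nu_j$ is Poisson with mean three, so $\mathrm E(1+\nu_j)^k\le Kk!$. The Cauchy–Schwarz inequality gives
$$\sum_j(\mathrm Eb_j)^2\lesssim J. \tag{15}$$

The free response from $\zeta(\tau_j)$ has transform
$$Y_j(s)=B^T(sI-A^T)^{-1}\zeta(\tau_j).$$
For $j\ge1$, this response agrees with $y$ throughout the selected gap. The selected gaps lying in $I_j$ have length at least $1/(1+\nu_j)$. For $j=0$, the squared norm of the response on $[0,1]$ is at most $e\,z^TWz$. Appendix A, applied to each component, therefore gives
$$|Y_j(s)|+|Y_{j+1}(s)|\lesssim b_j,\qquad |s|\ge2. \tag{16}$$

Let
$$U_j(s)=\sum_{\tau_j<t_i\le\tau_{j+1}}u_ie^{-s(t_i-\tau_j)} .$$
Integrating the equation for $\zeta$ yields
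$$G(s)U_j(s)=\int_{\tau_j}^{\tau_{j+1}}e^{-s(t-\tau_j)}y(t)\,dt+e^{-s(\tau_{j+1}-\tau_j)}Y_{j+1}(s)-Y_j(s).$$
Because $m=1$, the function $U_j$ is scalar and $|GU_j|=|G||U_j|$. Eqs. (14) and (16) and the maximum principle give $\gamma|U_j|\lesssim b_j$ on $|s|\le2$. The definition of $U_j$ also gives $|U_j|\le e^6\sqrt{\nu_jJ_j}$ there. Hence
$$(1+\gamma)\max_{|s|\le2}|U_j(s)|\lesssim b_j. \tag{17}$$

If $\chi(-d/dt)f=0$ and $\hat f$ is the transform of $f$, then
$$\sum_{\tau_j<t_i\le\tau_{j+1}}u_if(t_i-\tau_j)=\frac1{2\pi i}\oint_{|s|=2}U_j(-s)\hat f(s)\,ds .$$
By (17) and Appendix A, this functional of $f$ has norm $\lesssim b_j/(1+\gamma)$ with respect to $L^2[0,1]$. Let $v_j$ be its Riesz representative, translated to $[\tau_j,\tau_j+1]$. Then
$$(1+\gamma)\|v_j\|\lesssim b_j .$$

The entries of $e^{-A^Tt}$ are among these functions $f$. Thus the continuous input $v=\sum v_j$ steers the state through the same points $\zeta(\tau_j)$. On $[\tau_j,\tau_{j+1}]$, its output $\tilde y$ is the free response plus $g*v_j$. The contour formula for the inverse transform bounds the free response by (16), and gives $|g|\le2e^6\gamma$ on $[0,3]$. Therefore
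$$\|\tilde y\,\mathbf 1_{[\tau_j,\tau_{j+1}]}\|\lesssim b_j .$$

Finally, use the deterministic input $\mathrm Ev$ in (5). Its output is $\mathrm E\tilde y$. The pieces indexed by $j$ are supported in $I_j$, and no point lies in more than two of these intervals. By (13) and (15),
$$z^TP(1+\Gamma)z\le\|\mathrm E\tilde y\|^2+(1+\Gamma)\|\mathrm Ev\|^2\lesssim\sum_j(\mathrm Eb_j)^2\lesssim J .$$
Taking the infimum over admissible inputs completes the proof. ∎

## 6. The full state II: information in close pairs of spikes

Two spikes that arrive close together can cancel a large background signal and expose a slowly varying one. Such pairs are rare, but the information they supply per unit time has no upper bound. We give two examples, each with $n=3$ and $\lambda=1$. The driving Wiener processes are independent.

**Example 1.** The cells are tuned to position $\xi$ and velocity $\eta$, and the velocity signal carries a drifting bias $\theta$:
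$$\dot\xi=-\delta\xi+\eta,\qquad \dot\eta=-\delta\eta+\dot w_1,\qquad \dot\theta=-\delta\theta+\sqrt{2\delta}\,\dot w_2 .$$
Here $x=(\xi,\eta,\theta)$ and $Cx=c(\xi,\eta+\theta)$. Thus $m=2$, and every eigenvalue is $-\delta$.

**Example 2.** The cells respond to the sum of a background $\eta$ and a rhythm $\theta\in\mathbb R^2$:
$$\dot\eta=-\eta+\dot w_1,\qquad \dot\theta=\begin{pmatrix}-\delta&-\Omega\\ \Omega&-\delta\end{pmatrix}\theta+\sqrt{2\delta}\,\dot w_2 .$$
Here $w_2$ is planar, $x=(\eta,\theta_1,\theta_2)$ and $Cx=c(\eta+\theta_1)$. Thus $m=1$.

**Theorem 5.** Let $\delta>0$ be sufficiently small. For suitable $c$ in Example 1, and suitable $c$ and $\Omega$ in Example 2,
$$(\Sigma_0)_{33}\ge K^{-1}\big(\log(1/\delta)\big)^{1/2}\,\bar\Sigma_{33}.$$
In Example 1, moreover, every positive definite noise intensity $V$ satisfies
$$\max\left\{\frac{P(V)_{33}}{\bar\Sigma_{33}},\ \frac{\bar\Sigma_{22}}{P(V)_{22}}\right\}\ge K^{-1}\big(\log(1/\delta)\big)^{1/4}.$$

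**Remark 4.** Each hypothesis of Theorem 4 beyond stability is therefore needed. In Example 1 the failure cannot be repaired by adjusting the signal to noise ratio. Any white noise observation of $Cx$ either overstates the error in the bias or understates the error in the velocity.

**Proof.** We first show that the parameters in both examples can be chosen so that
$$\bar\Sigma_{33}\le K\sqrt{\delta/\log(1/\delta)}. \tag{18}$$
Each estimate will use finitely many spikes. As in Theorem 2, we may treat their samples as noiseless and then take $c$ large.

In Example 1, consecutive spikes at times $s$ and $s+h$ determine
$$Z=(\eta+\theta)(s)-\frac{e^{\delta h}\xi(s+h)-\xi(s)}h=\theta(s)-\frac1h\int_s^{s+h}(s+h-t)e^{\delta(t-s)}dw_1(t).$$
For $h\le1$ and $\delta\le1/2$, the last term has variance at most $h$. Given the spike times, these terms are independent for different gaps and independent of $\theta$.

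Use the gaps $h_i=t_{i+1}-t_i$, $1\le i\le M$, and put
$$X_i=\mathbf 1_{h_i\le1}/h_i,\qquad S=\sum X_i .$$
Estimate $\theta(0)$ by $\sum X_iZ_i/S$ if $S\ge1$, and by zero otherwise. The process $\theta$ has variance one, and $\mathrm E(\theta(0)-\theta(s))^2\le2\delta|s|$. The mean square error is therefore at most
$$\mathrm E\min(1,1/S)+2\delta(M+1). \tag{19}$$

The $h_i$ are independent unit exponentials. For $0<u<1$,
$$1-\mathrm Ee^{-uX_1}\ge\int_u^1e^{-h}(1-e^{-u/h})\,dh\ge\frac{u\log(1/u)}{2e}.$$
It follows that, for $M\ge2$,
$$\mathrm E\min(1,1/S)\le2\int_0^\infty e^{-u}\big(\mathrm Ee^{-uX_1}\big)^Mdu\le\frac K{M\log M}. \tag{20}$$
For the last inequality, split the integral at $u=M^{-1/2}$ and use monotonicity of $\mathrm Ee^{-uX_1}$ beyond that point. Taking $M=\lceil(\delta\log(1/\delta))^{-1/2}\rceil$ in (19) proves (18).

In Example 2, pass to the rotating frame. There $\theta$ becomes a planar Ornstein–Uhlenbeck process $\vartheta$, with $\vartheta(0)=\theta(0)$. The sample of age $t_i$ is
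$$y_i=\eta(-t_i)+r_i^T\vartheta(-t_i),\qquad r_i=(\cos\Omega t_i,\sin\Omega t_i)^T .$$
Consider the last $2M$ spikes. As $\Omega\to\infty$, the Riemann–Lebesgue lemma shows that the $r_i$ become uniform directions, independent of one another and of the ages. For fixed $c$, the conditional variance is a bounded continuous function of ages and directions. We may therefore prove (18) in this limit, choosing $c$ first and $\Omega$ afterwards.

For odd $i$, form
$$y_i-e^{-h_i}y_{i+1}=r_i^T\vartheta(-t_i)-e^{-h_i}r_{i+1}^T\vartheta(-t_{i+1})+\epsilon_i .$$
The $\epsilon_i$ are conditionally independent innovations of $\eta$, with variance at most $h_i$. For $l=1,2$, keep the pairs for which both $r_i$ and $-r_{i+1}$ lie within $1/10$ of the coordinate vector $e_l$. Average these differences with weights proportional to $X_i$, and let $S_l$ be the sum of the retained $X_i$.

The average equals $a_l^T\vartheta(0)$ up to a mean square error of $1/S_l+8\delta t_{2M}$. Here $a_l$ is known and lies within $1/5$ of $\beta_le_l$ for some $\beta_l\in[1,2]$. The matrix with rows $a_1^T,a_2^T$ thus has an inverse of norm at most two. Invert it if both $S_l\ge1$, and use zero otherwise. Each pair is retained with a fixed positive probability, independently of $h_i$, so (20) holds for $S_l$ with a different constant. This proves (18) for Example 2.

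We turn to the white noise errors. In Example 2, $V_0\ge\Gamma\ge c^2/3$. We can only reduce the error by revealing $\eta$ and observing both coordinates of $\theta$ in independent noises of intensity $1/3$. Each coordinate then has error $r$, where $3r^2=2\delta(1-r)$. Hence $(\Sigma_0)_{33}\ge\sqrt\delta/K$, as required.

In Example 1, let $P=P(V)$ with $V$ arbitrary. Since $(A,B)$ is controllable, $P$ is invertible. Put
$$k=(0,-1,1)^T,\qquad q=P^{-1}k,\qquad J=k^Tq=q_3-q_2,\qquad b=1/P_{22}.$$
Since $Ck=0$, applying (2) to $q$ eliminates $V$ and gives
$$-2\delta k-e_1+q_1Pe_2+BB^Tq=0,\qquad BB^T=\operatorname{diag}(0,1,2\delta).$$
The second component of this equation, and its inner product with $q$, yield
$$q_1=-b(q_2+2\delta),\qquad q_2^2+2\delta q_3^2=2q_1+2\delta J .$$
For $\delta\le1/2$ we obtain
$$\delta(J-b)^2\le(q_2+b)^2+2\delta(J+q_2)^2\le b^2+2\delta(J-b).$$
Thus $J\le b+2+b/\sqrt\delta$. The Cauchy–Schwarz inequality gives $JP_{33}\ge1$, so
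$$P_{33}\ge\tfrac14\sqrt\delta\,\min(1,P_{22}). \tag{21}$$

Now $(\Sigma_0)_{22}\ge\bar\Sigma_{22}\ge W_{22}\ge1/2$. Eqs. (18) and (21) give the assertion about $\Sigma_0$. If both ratios in the last assertion are at most $\kappa\ge1$, the same equations give
$$\frac{\sqrt\delta}{8\kappa}\le K\kappa\sqrt{\delta/\log(1/\delta)} .$$
Hence $\kappa\ge K^{-1}(\log(1/\delta))^{1/4}$. ∎

## Appendix A. An inequality for exponential polynomials

The following estimate is of Turán's type (see Nazarov, 1994). We prove the elementary form used above.

**Lemma 3.** Let $\chi$ be monic of degree $n$, with all zeros in the closed unit disc. Suppose that $\chi(d/dt)f=0$. Let $\hat f$ be the rational Laplace transform of $f$, and put $M=\max_{|s|\ge2}|\hat f(s)|$. Then $|f^{(k)}(0)|\le2^{k+1}M$ for all $k\ge0$. For $0<\ell\le n$,
$$M\le(Kn/\ell)^n\,[f],\qquad [f]^2=\frac1\ell\int_0^\ell|f|^2dt .$$

**Proof.** The first assertion is Cauchy's estimate for the expansion $\hat f(s)=\sum f^{(k)}(0)s^{-k-1}$.

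The polynomial $\chi\hat f$ depends only on the derivatives of order less than $n$. The absolute values of the coefficients of $\chi$ sum to at most $2^n$, and $|\chi|\ge1$ on $|s|=2$. Hence
$$M\le4^n\max_{k<n}|f^{(k)}(0)| .$$

Let $T$ be the Taylor polynomial of $f$ of degree less than $r$, where $r\ge n$. Expansion in Legendre polynomials bounds the coefficients of $T(\ell t)$ by $K^r[T]$. Therefore $M\le4^n(n/\ell)^nK^r[T]$. The derivative bounds give
$$[T]\le[f]+2Me^{2\ell}(2e\ell/r)^r .$$
Combining these inequalities and enlarging $K$,
$$M\le K^r(n/\ell)^n[f]+(Kn/r)^rM .$$
If $r$ is a sufficiently large fixed multiple of $n$, the last term is at most $M/2$, and the result follows. ∎
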